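# How Sparse Can Approximate Bayesian Networks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study directed acyclic graphs whose d-separation statements all hold $(H,\varepsilon)$-approximately in a data table, in the sense of Ślęzak. Every table with $n$ attributes and $N$ objects has such a network with at most $(1+\sqrt\varepsilon)^2\,n\ln N/\varepsilon+2n$ edges. If $\varepsilon\le1/4$, $\ln N/\varepsilon=o(n)$ and $(\ln n)/\varepsilon=N^{o(1)}$, this is optimal in the worst case up to a constant factor, which tends to $1$ as $\varepsilon\to0$. In contrast, graphs which almost keep the entropy of the table may need $\Omega(n^2)$ edges already for $N=n$ and $\varepsilon\le 1/4$. We also consider tables whose entropy is at most a large constant multiple of the tolerated error. Linearly many edges and $O(\sqrt{\ln n})$ parents per attribute then each suffice, but $\Omega((\ln n)^{1/4})$ parents may be necessary.

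## 1 Introduction

A Bayesian network is a directed acyclic graph (DAG) from which conditional independence statements are read by d-separation ([8]). Exact independence is rare in data, so exact networks tend to be dense. Ślęzak ([11]) therefore defined an *approximate Bayesian network* as a DAG whose d-separation statements hold up to a prescribed amount of conditional mutual information. His main theorem says that every DAG which almost keeps the entropy of the table is such a network.

The purpose of this relaxation is to get substantially fewer than quadratically many edges. Experiments support it ([12]), but [11] gives no bound on the saving. Kenig ([3], cf. [4]) shows that the error bound in the above theorem cannot be lowered in general. Finding simplest exact networks is known to be hard ([2]). These results leave open how many edges an approximate network needs. To our knowledge, no subquadratic bound for general tables has been available.

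We answer this question for the worst case. For $n$ attributes, $N$ objects and $\varepsilon\to0$, the number is $(1+o(1))\,n\ln N/\varepsilon$, provided that $\ln N/\varepsilon=o(n)$ and $(\ln n)/\varepsilon=N^{o(1)}$. The upper bound holds for all tables and all $\varepsilon$. It cannot be reached through the theorem of [11], which may require quadratically many edges even if $N=n$. Accordingly, our networks guarantee their independence statements, but need not approximate the joint distribution.

The closest general structure theorems are the pinning lemmas ([6,10]) and Austin's decomposition ([1]). They condition on one small set of attributes and obtain independence in an averaged sense: for typical pairs, or in transportation distance. Here every encoded statement must be controlled, including those about large sets, and one conditioning set is not enough. If each of $n$ attributes indicates one of $n$ objects, then after conditioning on $o(n)$ attributes, two halves of the rest still share almost one bit. We use a chain of conditioning sets instead, and force the larger ones into the separator only when both separated sets are large. Our tools include greedy selection for submodular functions ([7]), moral graphs ([5]), and union bounds of the kind used for dispersers ([9]).

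Section 2 collects the facts about entropy. In Section 3 we recall both kinds of approximate DAGs and show the limits of the entropy criterion. Section 4 determines the number of edges. Section 5 deals with the number of parents, and Section 6 proves the corresponding lower bound. Section 7 lists what remains open.

## 2 Entropy in Data

A table $\mathbf A=(U,A)$ consists of $N$ objects and $n\ge2$ attributes, which are functions on $U$. A decision, if present, is counted among the attributes. The uniform distribution on $U$ turns attributes into random variables. We write $H(X)$ and $H(X/Y)$ for entropy and conditional entropy in bits, and put
$$I(X;Z/Y)=H(X/Y)-H(X/Y\cup Z).$$
This quantity is at most $\min\{H(X/Y),H(Z/Y)\}$. For $\varepsilon\in(0,1)$ we set
$$\delta=-\log_2(1-\varepsilon),\qquad \kappa=\frac{H(A)}{\delta}\le\frac{\log_2N}{\delta}\le\frac{\ln N}{\varepsilon}.\tag{1}$$

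**Definition 1.** ([11]) Let $X,Y,Z\subseteq A$ be mutually disjoint. We say that $Y$ makes $X$ conditionally $(H,\varepsilon)$-approximately independent of $Z$ iff $I(X;Z/Y)\le\delta$.

All our networks follow the same ordering of attributes.

**Definition 2.** An ordering $A=\langle a_1,\dots,a_n\rangle$, with prefixes $A_i=\{a_1,\dots,a_i\}$, is *greedy* iff each $a_i$ maximizes $H(a/A_{i-1})$ over $a\notin A_{i-1}$. We call $g_i=H(a_i/A_{i-1})$ the *gain* of $a_i$ and write $g(M)=\sum_{a_i\in M}g_i$.

**Proposition 1.** *In a greedy ordering, $g_1\ge\dots\ge g_n$, $g(A)=H(A)$, and at most $\min\{n,N\}$ gains are positive. For all $X,Y\subseteq A$ and all $j$,*
$$H(X/A_{j-1})\le|X\setminus A_{j-1}|\,g_j,\qquad H(A_j/Y)\le g(A_j\setminus Y).\tag{2}$$

*Proof.* We have $g_{j+1}\le H(a_{j+1}/A_{j-1})\le g_j$, and the chain rule gives $g(A)=H(A)$. An attribute of positive gain strictly refines the partition of $U$ induced by its predecessors, which can happen at most $N-1$ times. The first inequality in (2) follows from subadditivity and the choice of $a_j$. For the second, write $H(A_j/Y)=\sum_{i\le j}H(a_i/Y\cup A_{i-1})$. The $i$-th term is at most $g_i$, and it vanishes if $a_i\in Y$. ∎

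## 3 Approximate Networks and Consistent DAGs

For a DAG $\mathcal D$ on $A$, let $\pi(a)$ be the set of parents of $a$. We call $\{a\}\cup\pi(a)$ the *family* of $a$. The following two notions come from [11].

**Definition 3.** $\mathcal D$ is an *$(H,\varepsilon)$-approximate Bayesian network* for $\mathbf A$ iff $I(X;Z/Y)\le\delta$ whenever $Y$ d-separates $X$ from $Z$ in $\mathcal D$.

**Definition 4.** $\mathcal D$ is *$(H,\varepsilon)$-approximately consistent* with $\mathbf A$ iff $\sum_{a\in A}H(a/\pi(a))-H(A)\le\delta$.

We shorten these names to *approximate network* and *consistent DAG*.

**Theorem 1.** ([11, Theorem 3]) *Every consistent DAG is an approximate network.*

To compare the notions, let $b_1,\dots,b_n$ be a topological ordering of $\mathcal D$ and put
$$\delta_i=H(b_i/\pi(b_i))-H(b_i/b_1,\dots,b_{i-1}).\tag{3}$$
Consistency means that $\sum_i\delta_i\le\delta$. The parents of $b_i$ d-separate it from its other predecessors, so an approximate network satisfies $\delta_i\le\delta$ for each $i$. The bound on the sum can be expensive.

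**Proposition 2.** *For every integer $q\ge1$ there is a table with $n$ attributes and $n^q$ objects for which every consistent DAG has at least*
$$\binom n2-\frac{n^2}{q}\ln\frac1{1-\varepsilon}\tag{4}$$
*edges.*

*Proof.* Let $U=\{1,\dots,n\}^q$, and let the $i$-th attribute tell which coordinates of the object equal $i$. For $a\notin B$, direct computation gives
$$H(a/B)=\frac qn\,\varphi(n-|B|),\qquad \varphi(r)=r\log_2r-(r-1)\log_2(r-1).$$
For $1<r\le n$ we have $\varphi'(r)=\log_2\frac r{r-1}\ge\frac{\log_2e}{n}$. Hence each predecessor of $b_i$ which is not its parent contributes at least $q\log_2e/n^2$ to $\delta_i$. So at most $\delta n^2/(q\log_2e)$ pairs are non-adjacent, which is (4). ∎

For $q=1$ and $\varepsilon\le1/4$, the bound (4) exceeds $0.21n^2-n/2$. To do better we must verify Definition 3 directly.

The *moral graph* of a DAG joins any two attributes that belong to a common family. By [5], $Y$ d-separates $X$ from $Z$ iff it separates them in the moral graph of the sub-DAG induced on $X\cup Y\cup Z$ and its ancestors. In particular, separation in the moral graph of the whole DAG implies d-separation.

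**Proposition 3.** *Let $\mathcal D$ contain the path $a_1\to\dots\to a_n$. Let $Y$ d-separate nonempty sets $X$ and $Z$, and let $t$ be the largest index occurring in $X\cup Y\cup Z$. Say that $c\in A$ is* linked *to $X$ iff the family of some $a_i$ with $i\le t$ contains both $c$ and an element of $X$, and likewise for $Z$. Then no attribute outside $Y$ is linked to both $X$ and $Z$.*

*Proof.* The set $X\cup Y\cup Z$ together with its ancestors is $A_t$. In the moral graph on $A_t$, an attribute linked to $X$ belongs to $X$ or has a neighbor there. One outside $Y$ and linked to both sets would give a path from $X$ to $Z$ avoiding $Y$. ∎

## 4 The Number of Edges

Our construction cuts the greedy ordering into groups. Each group is repeated, at regular intervals, among the parents of later attributes.

**Proposition 4.** *Let $0=t_0<t_1<\dots<t_L\le n$ and $G_k=A_{t_k}\setminus A_{t_{k-1}}$. Let $\ell_1,\dots,\ell_L$ be positive integers. Assume that:*

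*(a) $H(X/A_{t_{k-1}})\le\delta$ whenever $|X|<\ell_k$;*

*(b) $H(A/A_{t_L})\le\delta$.*

*Then there is an approximate network whose number of edges is at most*
$$n+n\sum_{k=1}^L\frac{\ell_k-1+|G_k|}{\ell_k}.\tag{5}$$

*Proof.* Start with the path $a_1\to\dots\to a_n$. For each $k$, call $a_j$ a *$k$-relay* if $j=t_{k-1}+u\ell_k$ for an integer $u\ge1$. Give each $k$-relay, as parents, its $\ell_k-1$ immediate predecessors and all elements of $G_k$ which precede it. There are at most $n/\ell_k$ such relays, which gives (5).

Let $Y$ d-separate nonempty sets $X$ and $Z$, and let $t$ be as in Proposition 3. We show that
$$\min\{H(X/Y),H(Z/Y)\}\le\delta.\tag{6}$$
Let $a_i$ be the first attribute outside $Y$. If $i>t_L$, then (6) follows from (b). Otherwise $a_i\in G_k$ for some $k$, and $A_{t_{k-1}}\subseteq Y$.

Suppose that $|X|\ge\ell_k$. The first element $a_p$ of $X$ then satisfies $i\le p\le t-\ell_k+1$. So there is a $k$-relay $a_j$ with $p\le j\le p+\ell_k-1\le t$. Its family contains both $a_p$ and $a_i$, so $a_i$ is linked to $X$. In the same way, $|Z|\ge\ell_k$ implies that $a_i$ is linked to $Z$. By Proposition 3, one of $X,Z$ has fewer than $\ell_k$ elements, and (6) follows from (a). ∎

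**Theorem 2.** *Let $\varepsilon\in(0,1)$ and any table $\mathbf A$ be given, and put $\nu=\min\{n,N\}$. Then $\mathbf A$ has an approximate network whose number of edges is at most*
$$n\cdot\min\Big\{4\kappa,\ \big(\sqrt\kappa+\sqrt{\ln\nu}\big)^2+2\Big\}\ \le\ (1+\sqrt\varepsilon)^2\,\frac{n\ln N}{\varepsilon}+2n.\tag{7}$$
*It can be constructed with $O(n^2)$ evaluations of entropy.*

*Proof.* If $H(A)\le\delta$, the DAG without edges works. Otherwise we compute a greedy ordering and apply Proposition 4 in two ways. In both, we keep forming groups as long as the remaining gains sum to more than $\delta$. Thus (b) holds.

*First choice.* Let $t_k$ be the least index with $g(G_k)>\delta/2$, and put $\ell_k=|G_k|$. Then
$$(\ell_k-1)g_{t_k}\le g(G_k\setminus\{a_{t_k}\})\le\delta/2.$$
For $|X|<\ell_k$, (2) gives
$$H(X/A_{t_{k-1}})\le H(A_{t_k-1}/A_{t_{k-1}})+H(X/A_{t_k-1})\le\frac\delta2+(\ell_k-1)g_{t_k}\le\delta,$$
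which is (a). More than $\delta$ remained before the last group was formed, so $H(A)>(L-1)\delta/2+\delta$. Hence $L+1<2\kappa$, and (5) is at most $n(1+2L)<4\kappa n$.

*Second choice.* Fix $\eta>0$. Let $\gamma_k=g_{t_{k-1}+1}$ be the largest remaining gain. Let $G_k$ consist of all remaining attributes with gain above $\gamma_k/(1+\eta)$, and put $\ell_k=\lfloor\delta/\gamma_k\rfloor+1$. Condition (a) follows from (2). Moreover,
$$\sum_k\frac{|G_k|}{\ell_k}\le\sum_k\frac{|G_k|\gamma_k}{\delta}\le(1+\eta)\sum_k\frac{g(G_k)}\delta\le(1+\eta)\kappa.$$
The term $(\ell_k-1)/\ell_k$ is below $1$, and it vanishes unless $\gamma_k\le\delta$. At most $\nu$ gains are positive and the remaining ones sum to more than $\delta$, so $\gamma_k>\delta/\nu$. Since $\gamma_{k+1}\le\gamma_k/(1+\eta)$, the number of groups with $\gamma_k\le\delta$ is at most
$$1+\frac{\ln\nu}{\ln(1+\eta)}\le1+\Big(1+\frac1\eta\Big)\ln\nu.$$
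So (5) is at most $n\,[\,2+(1+\eta)\kappa+(1+1/\eta)\ln\nu\,]$. Taking $\eta=\sqrt{\ln\nu/\kappa}$ gives the second term of the minimum. The last inequality in (7) follows from (1) and $\nu\le N$. ∎

For fixed $q$ and $\varepsilon$, the tables of Proposition 2 thus have approximate networks with $O(n\ln n)$ edges.

For classification one usually wants the decision $d$ to be a root. To obtain this, run the construction on $A\setminus\{d\}$ with all entropies conditioned on $d$, and make $d$ a parent of every other attribute. Any set which d-separates two nonempty sets then contains $d$, so the proof is unchanged. The cost is $n-1$ further edges.

We now show that no other method can do much better in the worst case.

**Theorem 3.** *Let $n\to\infty$, and let $N$ and $\varepsilon\in(0,1/4]$ depend on $n$ so that*
$$\frac{\ln N}\varepsilon=o(n),\qquad\frac{\ln n}\varepsilon=N^{o(1)}.\tag{8}$$
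*There are tables with $n$ binary attributes and at most $N$ objects for which every approximate network has at least $(1-o(1))\,n\log_2N/\delta$ edges.*

*Proof.* Condition (8) forces $N\to\infty$. Write $\lambda=\log_2N/\delta$. Fix $\eta\in(0,1/10]$ and put
$$r=\lfloor(1-\eta)\log_2N\rfloor,\quad m=\lfloor N/2^r\rfloor,\quad p=(1+4\eta)\delta,\quad k=\lfloor(1-2\eta)r/p\rfloor.$$
Note that $p<1$ and $m\ge\lfloor N^\eta\rfloor$.

Let $U=\{1,\dots,m\}\times\mathbb F_2^r$. Independently for each attribute $a$ and each $\omega\le m$, choose a vector $v_{a,\omega}$. With probability $p$ it is drawn uniformly from $\mathbb F_2^r$, and otherwise it is zero. Define $a(\omega,y)=\langle v_{a,\omega},y\rangle$.

Fix $B\subseteq A$ with $|B|\le k$, and $a\notin B$. Conditioning also on $\omega$ shows that $H(a/B)$ is at least the fraction of those $\omega$ for which
$$v_{a,\omega}\notin\operatorname{span}\{v_{b,\omega}:b\in B\}.\tag{9}$$
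For a given $\omega$, the number of uniformly drawn vectors among the $v_{b,\omega}$ has mean at most $(1-2\eta)r$ and variance at most $r$. By Chebyshev's inequality, the span has dimension at most $(1-\eta)r$ with probability at least $1-1/(\eta^2r)$. So, for large $n$, (9) has probability at least
$$p\Big(1-\frac1{\eta^2r}\Big)(1-2^{-\eta r})\ge(1+3\eta)\delta.$$

These events are independent for different $\omega$. By Hoeffding's inequality, $H(a/B)<(1+2\eta)\delta$ has probability at most $\exp(-2\eta^2\delta^2m)$. There are at most $n^{k+1}$ pairs $(a,B)$. By (8), $(k+1)\ln n=N^{o(1)}$, whereas $\delta^2m\ge N^{\eta-o(1)}$. Hence some choice of vectors satisfies
$$H(a/B)\ge(1+2\eta)\delta\quad\text{whenever }|B|\le k,\ a\notin B.\tag{10}$$

Take any approximate network for this table, with topological ordering $b_1,\dots,b_n$. If $b_i$ has at most $k$ parents, then (3), (10) and $\delta_i\le\delta$ give $H(b_i/b_1,\dots,b_{i-1})\ge2\eta\delta$. These conditional entropies sum to at most $\log_2N$. So there are at most $\lambda/(2\eta)=o(n)$ such attributes. Each of the others has at least $k+1\ge(1-7\eta-o(1))\lambda$ parents. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

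Let $E(n,N,\varepsilon)$ be the least number such that every table with $n$ attributes and at most $N$ objects has an approximate network with at most that many edges. Since $\log_2N/\delta=\ln N/\ln\frac1{1-\varepsilon}$, Theorems 2 and 3 give the following.

**Corollary 1.** *Under the assumptions of Theorem 3, $E(n,N,\varepsilon)=\Theta(n\ln N/\varepsilon)$. If also $\varepsilon\to0$, then*
$$E(n,N,\varepsilon)=(1+o(1))\,\frac{n\ln N}{\varepsilon}.$$

## 5 The Number of Parents

Theorem 2 bounds the average number of parents by $4\kappa$, but a relay may have many more. Random sampling spreads the edges evenly, at a moderate price.

**Theorem 4.** *Every table with $\kappa>1$ has an approximate network in which each attribute has $O\big(\kappa\ln(2\kappa)+\sqrt{\kappa\ln n}\big)$ parents. The implied constant is absolute.*

*Proof.* Take a greedy ordering and put
$$T=\max\{2,\lceil\sqrt{\kappa\ln n}\,\rceil\},\qquad R=\Big\lceil8\kappa\Big(\ln(6e\kappa T)+\frac{\ln n}T\Big)\Big\rceil.$$
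A *sample* consists of $R$ independent draws from $A$, where $a_i$ has probability $g_i/H(A)$. Take independent samples $Q_i$ for all positions $i\le n$, and $Q'_\rho$ for all residues $\rho$ modulo $T$. The parents of $a_i$ are its $T-1$ immediate predecessors and those elements of $Q_i\cup Q'_{i\bmod T}$ which precede it. There are at most $T+2R$ of them. This is of the claimed order, because $\kappa\ln T\le T+\kappa\ln\kappa$.

For $1\le s\le n$, call $M\subseteq A$ *$s$-heavy* if $|M|\le s$, $g(M)>\delta/4$, and all indices in $M$ are at most $2\kappa s$. There are at most $(2e\kappa)^s$ such sets. A sample misses a given one with probability at most $e^{-R/(4\kappa)}$. We require the following for all $s$ and all $s$-heavy $M$:

1. If $s<T$, every interval of $s$ positions contains an $i$ such that $Q'_{i\bmod T}$ meets $M$.
2. If $s\ge T$, every union of $\lfloor s/T\rfloor$ disjoint intervals of $T$ positions contains an $i$ such that $Q_i$ meets $M$.

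For given $s$ and $M$, there are at most $T$ cases to check in point 1 and at most $n^{s/T}$ in point 2. Each case involves at least $s/2$ independent samples. So the probability of a failure for a given $s$ is at most
$$\big(Tn^{1/T}\cdot2e\kappa\cdot e^{-R/(8\kappa)}\big)^s\le3^{-s}.$$
These bounds sum to at most $1/2$. Fix samples for which both requirements hold.

Let $Y$ d-separate nonempty sets $X$ and $Z$, and let $t$ be as in Proposition 3. We again prove (6). If $g(A\setminus Y)\le\delta/2$, it follows from (2). Otherwise let $j$ be the least index for which $M=A_j\setminus Y$ satisfies $g(M)>\delta/2$. Put $s=\lfloor\delta/(2g_j)\rfloor+1$. Monotonicity of gains gives $(|M|-1)g_j\le\delta/2$ and $jg_j\le H(A)$, so
$$|M|\le s,\qquad j\le2\kappa s.\tag{11}$$

If $|X\setminus A_{j-1}|<s$, then (2) gives
$$H(X/Y)\le H(A_{j-1}/Y)+H(X/A_{j-1})\le\frac\delta2+(s-1)g_j\le\delta.$$
The same holds for $Z$. It remains to exclude the case in which both $X$ and $Z$ have at least $s$ elements outside $A_{j-1}$.

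No element of $M$ is linked to both sets. After exchanging $X$ and $Z$ if necessary, the set $M'$ of elements of $M$ not linked to $X$ has $g(M')>\delta/4$. By (11), it is $s$-heavy.

Let $J$ be the set of positions $i\le t$ such that $p\le i<p+T$ for some $a_p\in X\setminus A_{j-1}$. If $s<T$, then $J$ contains the $s$ consecutive positions starting at the first such $p$. If $s\ge T$, repeatedly take the interval of $T$ positions starting at the first such $p$ not yet covered. It covers at most $T$ elements of $X\setminus A_{j-1}$, and it ends no later than $t$ as long as at least $T$ of them were uncovered. So $J$ contains $\lfloor s/T\rfloor$ disjoint intervals of length $T$.

In either case, for some $i\in J$ the set $Q_i\cup Q'_{i\bmod T}$ contains an element $c\in M'$. The index of $c$ is at most $j\le i$, so $c$ belongs to the family of $a_i$. By the definition of $J$, so does an element of $X$. Thus $c$ is linked to $X$, a contradiction. ∎

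For $N\ge n$ and under the assumptions of Theorem 3, the worst-case number of parents therefore lies between $(1-o(1))\lambda$ and $O(\lambda\ln\lambda)$, where $\lambda=\log_2N/\delta$.

Unlike the bound $4\kappa$ on the average, Theorem 4 depends on $n$ even for constant $\kappa$. Some such dependence is unavoidable.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a table with $n$ attributes and $\kappa\le403$ such that, in every approximate network for it,*

- *the moral graph has at least $c\,n\sqrt{\ln n}$ edges, and*
- *some attribute has at least $c(\ln n)^{1/4}$ parents.*

By Theorem 2, the same table has an approximate network with $O(n)$ edges. Such a network must owe almost all edges of its moral graph to converging connections.

## 6 Proof of Theorem 5

*Proof.* We assign to each attribute $x$ a small set $S_x$ of *points*. We then show that every sparse graph has a separator which fails on a constant fraction of the points, and finally turn the sets into a table. Put
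$$m=\lfloor\sqrt n\rfloor,\quad\Delta=\Big\lfloor\sqrt{\tfrac{\log_2m}{8000}}\Big\rfloor,\quad w=40\Delta,\quad k=2\Delta w,\quad\tau=\frac{nw}m.$$
Then $2^k\le m^{0.01}$. The points are $1,\dots,m$, and $n$ is assumed large throughout.

**Step 1: the sets.** If $K$ maps points to sets of points, write $K(S)=\bigcup_{\omega\in S}K(\omega)$. We claim that there are $w$-element sets $S_x$, $x\in A$, with two properties.

- **(S1)** Each point lies in $S_x$ for at most $2\tau$ attributes $x$.
- **(S2)** For every map $K$ with $|K(\omega)|\le m^{0.6}$ for all $\omega$, all but at most $n/10$ attributes $x$ satisfy
$$|S_x\cap K(S_y)|<10\quad\text{for every }y\ne x.\tag{12}$$

Choose the sets independently and uniformly. By Chernoff's bound, (S1) fails with probability at most $me^{-\tau/3}=o(1)$.

Suppose that (S2) fails for $K$, and choose a witness $y$ for each $x$ violating (12). A random bipartition of $A$ puts $x$ in the second part and its witness in the first with probability $1/4$. So there are disjoint $B,B'\subseteq A$ with $|B'|\ge n/40$ such that every $x\in B'$ has a witness in $B$.

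Now fix $K,B,B'$ and the sets $S_y$, $y\in B$. The events that $x\in B'$ has a witness in $B$ are independent. Each has probability at most
$$n\binom w{10}\Big(\frac{wm^{0.6}}m\Big)^{10}\le nw^{20}m^{-4}=o(1).$$
There are at most $(m+1)^{m^{1.6}}=2^{o(n)}$ maps $K$ and at most $3^n$ pairs $B,B'$. So (S2) fails with probability at most $2^{o(n)}3^n(o(1))^{n/40}=o(1)$. Fix sets with both properties.

**Step 2: a separator.** Given a partition $A=X\cup Y\cup Z$, call a point *split* if it lies in some $S_x$ with $x\in X$ and in some $S_z$ with $z\in Z$, but in no $S_y$ with $y\in Y$. We claim:

> For every undirected graph on $A$ with at most $\Delta n/2$ edges, there is a partition with no edge between $X$ and $Z$ and with at least $m/400$ split points.

Call an attribute *low* if it has at most $2\Delta$ neighbors. At least $n/2$ attributes are low. For low $x$, let $\beta(x)$ be the union of the sets $S_y$ over its neighbors $y$. Thus $|\beta(x)|\le k$.

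Call a point *popular* if it lies in $\beta(x)$ for more than $n/\sqrt m$ low attributes $x$. At most $k\sqrt m=o(m)$ points are popular.

Put $\theta=\tau/m^{0.05}$. For a popular point $\omega'$, let $K(\omega')=\{\omega'\}$. For any other $\omega'$, let $K(\omega')$ consist of $\omega'$ and of all points $\omega$ such that
$$\omega\in S_x\ \text{ and }\ \omega'\in\beta(x)\quad\text{for at least }\theta\text{ low attributes }x.\tag{13}$$
Then
$$|K(\omega')|\le1+\frac{nw}{\sqrt m\,\theta}=1+m^{0.55}\le m^{0.6},$$
so (S2) applies to $K$.

Call a pair $(x,\omega)$ *clean* if $x$ is low and $\omega\in S_x\setminus K(\beta(x))$. At least $0.4n$ low attributes satisfy (12). Each of them is in at least $w-20\Delta=w/2$ clean pairs, so there are at least $0.2\tau m$ clean pairs. By (S1), at least $m/20$ points are in at least $0.1\tau$ clean pairs each. At least $m/25$ of these points are not popular. Call them *good*.

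Fix a good point $\omega$ and consider the attributes $x$ for which $(x,\omega)$ is clean. Let $\beta'(x)$ be $\beta(x)$ without its popular points. These sets have two properties.

1. None of them contains $\omega$, because $\omega\in K(\omega)$.
2. Each point $\omega'$ lies in fewer than $\theta$ of them. Otherwise (13) would give $\omega\in K(\omega')$, and the corresponding pairs would not be clean.

Selecting one at a time, we therefore find at least
$$\frac{0.1\tau}{k\theta+1}\ge\frac{m^{0.05}}{20k}\ge2^k$$
of these attributes whose sets $\beta'(x)$ are pairwise disjoint.

Form a random set $M$ by including each non-popular point independently with probability $1/2$. Let $Y=\{y:S_y\cap M=\emptyset\}$. Call $x\notin Y$ *isolated* if all its neighbors are in $Y$. Put each isolated attribute into $X$ independently with probability $1/2$, and let $Z=A\setminus(X\cup Y)$. No edge joins $X$ to $Z$.

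For a good point $\omega$, disjointness shows that with probability at least
$$\tfrac12\big(1-(1-2^{-k})^{2^k}\big)>\tfrac14$$
we have $\omega\in M$ and $\beta'(x)\cap M=\emptyset$ for one of the selected attributes $x$. In that case $x$ is isolated, and no attribute whose set contains $\omega$ belongs to $Y$. Take another attribute $z$ with $\omega\in S_z$. With conditional probability at least $1/4$ we have $x\in X$ and $z\in Z$, and then $\omega$ is split. So the expected number of split points is at least $(m/25)/16=m/400$. This proves the claim.

**Step 3: the table.** For a large integer $q$, put $r=\lceil401\delta q\rceil$ and
$$U=\{1,\dots,q\}\times\{1,\dots,m\}\times\{0,1\}^r.$$
Define the attributes by
$$x(i,\omega,v)=\begin{cases}*&\text{if }i\ne1,\\ \omega&\text{if }i=1,\ \omega\notin S_x,\\ (\omega,v)&\text{if }i=1,\ \omega\in S_x.\end{cases}$$
Let $\sigma$ equal $*$ if $i\ne1$, and $\omega$ otherwise. It is a function of each single attribute, and $H(\sigma)\to0$ as $q\to\infty$. Choose $q$ so that $H(\sigma)\le\delta$ and $r/q\le402\delta$. Then $H(A)\le H(\sigma)+r/q\le403\delta$.

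Suppose that an approximate network has a moral graph with at most $\Delta n/2$ edges. Apply Step 2 to that graph. The resulting set $Y$ d-separates $X$ from $Z$. Given $\sigma=\omega$ for a split point $\omega$, both $X$ and $Z$ reveal $v$, while $Y$ is constant. Since $\sigma$ is a function of $X$,
$$I(X;Z/Y)\ge I(X;Z/Y,\sigma)\ge\frac rq\cdot\frac1{400}>\delta.$$
This contradicts Definition 3. So the moral graph has more than $\Delta n/2$ edges, where $\Delta=\Theta(\sqrt{\ln n})$.

Finally, if no attribute has more than $f$ parents, the moral graph has at most $nf(f+1)/2$ edges. Hence $f(f+1)>\Delta$, which gives the second assertion. ∎

Steps 2 and 3 apply to any undirected graph. So, for these tables, an undirected graph whose separation statements all hold $(H,\varepsilon)$-approximately needs $\Omega(n\sqrt{\ln n})$ edges. The bound $4\kappa n$ of Theorem 2 thus has no analogue for Markov networks.

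## 7 Conclusions

For $\varepsilon\le1/4$ and in the range (8), approximate Bayesian networks need $\Theta(n\ln N/\varepsilon)$ edges in the worst case, with leading constant $1$ as $\varepsilon\to0$. Requiring the DAG also to keep the entropy of the table can raise this to order $n^2$. The sufficient condition of [11] can therefore cost a factor of order $n/\ln n$ in size, already for $N=n$ and fixed $\varepsilon\le 1/4$. The sparse networks constructed here rest on (6): the separator almost determines one of the separated sets. They should not be taken as approximate factorizations of the data.

Two gaps remain. We have not determined the leading constant for fixed $\varepsilon$. For tables with $\kappa$ bounded by a large constant, we have placed the worst-case number of parents only between the orders $(\ln n)^{1/4}$ and $(\ln n)^{1/2}$.
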